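# How Many Splits Are Needed to Cross-Validate the Entrywise Huber Covariance Estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe $n$ independent copies of a centered vector in $\mathbb R^p$ whose coordinates have bounded moments of order $2+\delta$, $0<\delta\le2$. With thresholds computed from these moments, the entrywise Huber estimator recovers the covariance matrix at rate $(\log p/n)^{\delta/(2+\delta)}$ in the infinity norm. We ask when this rate survives if each threshold is instead cross-validated against held-out sample covariances, with no upper limit on the candidates.

For absolute loss, large $p$ and $\log p\le n^{1-\gamma}$ with $\gamma>0$ fixed, we prove a lower bound for all systems of validation sets of a common size at most $3n/4$. To keep the rate, the size must be of order $n/\log p$, and the number of splits must be at least of order
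$$\log p\cdot\frac{\log\min(n,p)}{\log\log\min(n,p)}.$$
This order is exact. Repeated $K$-fold cross-validation with this many splits, and with a quantile range as the lower limit of the threshold, attains the rate without knowing $\delta$ or the moments. In contrast, ordinary $K$-fold cross-validation with $2\le K\le n/3$ can be broken by seven outliers and is inconsistent in polynomial dimension. We also treat squared loss and derive consequences for the robust CLIME estimator.

## Contents

1. Introduction
2. Cross-validated robust estimator
3. Main results
4. Proofs of main results
5. Numerical examples
6. Discussion

A. Appendix

## 1 Introduction

Many procedures in high-dimensional statistics need a covariance estimate that is accurate in every entry. Under heavy tails, the sample covariance matrix provides one only when the dimension is a small power of the sample size. A standard remedy is to estimate each entry with the Huber loss [2]. Following Catoni [3], Fan, Li and Wang [4] and Avella-Medina et al. [5] showed that a growing threshold gives exponential concentration. Zhu [1] obtained the rate $(\log p/n)^{\delta/(2+\delta)}$ under $2+\delta$ moments. Inserting that estimator into the CLIME program [6] gives a precision matrix estimator, called RCLIME in [1].

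The thresholds in these results depend on unknown moments. They are often chosen by cross-validation in the manner of Bickel and Levina [7, 8]; see the account in Ke et al. [9] and the recent applications [10, 11]. Section 5.1 of [1] considers the criterion that averages, over $N$ splits, an unsquared norm of the difference between the training estimate and the validation sample covariance. It reports that this fails in simulations, attributes the failure to the non-robust target, and uses a quantile rule instead. Neither method is analysed there.

The closest theory that we know changes the procedure. Ke et al. [9] calibrate thresholds by estimating equations. Lecué and Lerasle [12] propose a median-of-means version of cross-validation, and Kwon, Lecué and Lerasle [13] prove an oracle inequality for a median-of-means selection rule. Pein and Shah [14] study absolute-error cross-validation in change-point regression. We know of no result determining which splits allow the ordinary criterion to preserve exponential concentration.

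In this paper we answer this question for entry-specific thresholds and the elementwise $l_1$ norm, when $p$ is large and $\log p\le n^{1-\gamma}$. The sample covariance turns out to be an adequate target, but only for particular designs. First, the validation sets must have size of order $n/\log p$. This is to be expected, since absolute loss imitates a median of means, and such estimators must be matched to the confidence level [15]. Second, a single partition into folds of this size is not enough. The necessary and sufficient number of passes through the data is of order $\Lambda/\log\Lambda$, where $\Lambda=\log\min(n,p)$. This has no counterpart for the median of means. It arises because outliers that are held out together can make a large threshold look better than a small one.

Three ideas are borrowed. Laws that vanish with high probability are the hard examples of Devroye et al. [15]. Our obstruction is a failure of the cover-free property of superimposed codes [16, 17]. In the upper bound, the device of ordering outliers by magnitude and summing by parts over an expander comes from Berinde et al. [18].

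Section 2 defines the estimator and Section 3 states the results. Section 4 proves them from six lemmas, whose proofs are in the appendix. Section 5 contains two exact examples, and Section 6 discusses the scope of the results.

## 2 Cross-validated robust estimator

For a matrix $\mathbf A=(a_{jl})$, write $\|\mathbf A\|_\infty=\max|a_{jl}|$, $\|\mathbf A\|_1=\sum|a_{jl}|$ and $\|\mathbf A\|_{L_1}=\max_l\sum_j|a_{jl}|$. Let $\|\mathbf A\|_2$ be the operator norm and $[n]=\{1,\dots,n\}$. Throughout, $0<\delta\le2$ and
$$\theta=1+\frac\delta2,\quad L=\log p,\quad \Lambda=\log\min(n,p),\quad \varepsilon=\Big(\frac Ln\Big)^{1-1/\theta},\quad N_*=\frac{L\Lambda}{\log\Lambda}.$$
Thus $\varepsilon$ is the rate obtained in [1].

A *design* is a fixed list of validation sets $V_1,\dots,V_N\subset[n]$ of a common size $v$, where $1\le v\le 3n/4$. The sets may overlap arbitrarily. For $S\subset[n]$, put
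$$\Gamma(S)=\{\nu:V_\nu\cap S\ne\emptyset\}.$$
The *weight* of an index $i$ is $|\Gamma(\{i\})|$, the number of times it is held out.

Consider first a real sample $y_1,\dots,y_n$. Let $\rho_t(x)=\max(-t,\min(x,t))$. For $T\subset[n]$, the Huber estimate $\hat\mu_t(T)$ is the root of
$$F_T(x)=\sum_{i\in T}\rho_t(y_i-x). \tag{1}$$
Write $\hat\mu_t=\hat\mu_t([n])$, $\hat\mu_t^\nu=\hat\mu_t([n]\setminus V_\nu)$ and $\bar y_\nu=v^{-1}\sum_{i\in V_\nu}y_i$. The candidate thresholds are all
$$t\ge t_{\min}:=2\,(y_{(n-k)}-y_{(k+1)}),\qquad k=\lfloor n/20\rfloor. \tag{2}$$
Up to rounding, $t_{\min}$ is four times the quantile threshold recommended in [1].

Call the observations of ranks $k+1,\dots,n-k$ *central*. They lie within $t/2$ of each other and form a majority of every training sample. Hence the root of (1) is unique for $t>0$. If $t_{\min}=0$, define $\hat\mu_0(T)$ as their common value, which is also the limit as $t\downarrow0$.

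The cross-validation criterion is
$$\hat R(t)=\frac1N\sum_{\nu=1}^N|\hat\mu_t^\nu-\bar y_\nu|. \tag{3}$$
It is continuous in $t$ and eventually constant. Let $\hat t$ be its smallest minimizer on $[t_{\min},\infty)$, and let $\hat\mu=\hat\mu_{\hat t}$. This estimator is location and scale equivariant.

Now let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. copies of a centered vector $\mathbf X\in\mathbb R^p$ with covariance $\mathbf\Sigma=(\sigma_{jl})$. Define $\hat\sigma_{jl}$ by applying $\hat\mu$ to the products $X_{ij}X_{il}$, $i\in[n]$, and put $\hat{\mathbf\Sigma}=(\hat\sigma_{jl})$. Equivalently, we minimize the matrix criterion of [1, Section 5.1], with the norm $\|\cdot\|_1$, over a matrix of thresholds. Using the squared Frobenius norm instead amounts to squaring each term of (3).

For the precision matrix $\mathbf\Omega=\mathbf\Sigma^{-1}$, let $\hat{\mathbf\Omega}_1$ minimize $\|\mathbf A\|_1$ subject to $\|\hat{\mathbf\Sigma}\mathbf A-\mathbf I\|_\infty\le\lambda_n$. The RCLIME estimator $\hat{\mathbf\Omega}$ keeps, from each pair of transposed entries of $\hat{\mathbf\Omega}_1$, the one of smaller magnitude.

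## 3 Main results

We use two conditions.

**(C1)** $\mathbb E\mathbf X=0$ and $\max_j\mathbb E|X_j|^{2+\delta}\le1$.

**(C2)** Condition (C1) holds, and $\mathbf\Sigma$ is block diagonal with blocks of order at most two and eigenvalues in $[1/16,1]$.

The lower bounds hold already under (C2), where both $\mathbf\Sigma$ and $\mathbf\Omega$ are sparse and well conditioned.

### 3.1 Lower bounds for the robust covariance matrix

**Theorem 1.** *Fix $\delta\in(0,2]$, $\gamma\in(0,1)$ and $A\ge1$. There are positive constants $c,C,p_0$, depending only on these, such that the following holds for $p\ge p_0$ and $\log p\le n^{1-\gamma}$. If a design satisfies*
$$P\big(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty\le A\varepsilon\big)\ge\tfrac12\quad\text{for every law obeying (C2)}, \tag{4}$$
*then*
$$\frac{cn}{\log p}\le v\le\frac{Cn}{\log p}\qquad\text{and}\qquad N\ge cN_*. \tag{5}$$

In particular, no choice of $K$ makes $K$-fold cross-validation attain the rate, even with a bounded number of repetitions. For two common procedures the loss is polynomial in $p$.

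**Theorem 2.** *Let $n\ge280$. There are absolute constants $c,C>0$ such that each bound below holds, with probability greater than $1/2$, for some law obeying (C2).*

1. *For $K$-fold cross-validation, with $K$ dividing $n$, $2\le K\le n/3$ and $p\ge CK^4$,*
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty\ge\frac cK\Big(\frac p{K^4}\Big)^{1/(7\theta)}n^{1/\theta-1}.$$
2. *If the terms of (3) are squared, then for any design with $v\le n/2$ and any $p\ge Cn$,*
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty\ge c\,(np)^{1/(2+\delta)}/n.$$

The first bound diverges when $K$ is fixed and $p\gg n^{7\delta/2}$, and for all the stated $K$ when $p\gg n^{25}$. The second diverges when $p\gg n^{1+\delta}$, however many splits are used.

### 3.2 A design attaining the lower bound

Let
$$v=\Big\lfloor\frac n{300L}\Big\rfloor,\qquad K=\Big\lfloor\frac nv\Big\rfloor,\qquad r=\Big\lceil\frac{60\Lambda}{\log\Lambda}\Big\rceil. \tag{6}$$
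Draw $r$ independent uniform permutations of $[n]$, and cut the first $Kv$ terms of each into $K$ consecutive validation sets. This is repeated $K$-fold cross-validation with $N=Kr=O(N_*)$ splits.

**Theorem 3.** *Let $p\ge20$ and $n\ge300\log p$. There is an absolute constant $C_0$ such that, with probability at least $1-2/\min(n,p)$, the design has the following property. For every $\delta\in(0,2]$ and every centered law with finite moments of order $2+\delta$, with probability at least $1-2/p$ over the data,*
$$|\hat\sigma_{jl}-\sigma_{jl}|\le C_0\big(\mathbb E|X_jX_l-\sigma_{jl}|^\theta\big)^{1/\theta}\varepsilon\quad\text{for all }j,l. \tag{7}$$
*Under (C1), this implies $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty\le2C_0\varepsilon$.*

Consequently, in the range of Theorem 1 and for any fixed $A\ge\max(1,2C_0)$, the smallest number of splits for which (4) can hold is of exact order $N_*$. When $p$ is a power of $n$, this is $(\log p)^2/\log\log p$.

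### 3.3 Consequences for RCLIME

**Theorem 4.**

1. *Use a design having the property in Theorem 3, and assume (C1). Suppose $\|\mathbf\Omega\|_{L_1}\le M$ and $\max_j\sum_l|\omega_{jl}|^q\le s_0$ for some $0\le q<1$. With $\lambda_n=2C_0M\varepsilon$ and an absolute constant $C$,*
$$\|\hat{\mathbf\Omega}-\mathbf\Omega\|_2\le CM^{2-2q}s_0\,\varepsilon^{1-q}$$
*with probability at least $1-2/p$.*
2. *Theorem 1 remains true if (4) is replaced by the following assumption: $\lambda_n\le A\varepsilon$, and for every law obeying (C2), with probability at least $1/2$, the solution $\hat{\mathbf\Omega}_1$ exists and $\|\hat{\mathbf\Omega}_1-\mathbf\Omega\|_{L_1}\le A\varepsilon$.*

Part 1 recovers the spectral rate of [1] with data-driven Huber thresholds, although $\lambda_n$ is still set by theory. Part 2 concerns the unsymmetrized solution and the matrix $L_1$ norm.

## 4 Proofs of main results

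The lower bounds use samples that are zero apart from a few outliers.

**Lemma 1.** *Suppose $y_i=0$ outside a set $S$ with $|S|\le n/40$. Then $t_{\min}=0$. For every $t\ge0$ and $|T|\ge n/4$,*
$$\hat\mu_t(T)=\frac1{n'}\sum_{i\in T}\rho_t(y_i)\quad\text{for some } n'\in[\,|T|-|S|,\,|T|\,]\subset[n/5,n].$$

Call a real random variable $Y$ *admissible* if $\mathbb E|Y|^\theta\le1$ and $P(Y=0)\ge1/2$.

**Lemma 2.** *Let $\hat\mu$ be computed, with absolute or squared loss, from $n$ independent copies of an admissible $Y$. If $P(|\hat\mu-\mathbb EY|\ge x)\ge3/p$, then some law obeying (C2) has $P(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty\ge x/4)>1/2$.*

The next lemma contains the main construction. Suppose a validation set holds one very large positive value and two moderate negative values. Its mean is positive, but its clipped sum is negative. Removing it therefore moves the Huber estimate *toward* the validation mean, and the criterion rewards a larger threshold. A mirror-image group cancels the effect on the other splits. One further outlier then passes through unclipped.

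**Lemma 3.** *Let $v\le n/2$, and let $a\ge1$ be an integer with $6a+1\le n/40$. Let $G_+$ and $G_-$ be sets of $3a$ indices each, such that:*

- *$\Gamma(G_+)\cap\Gamma(G_-)=\emptyset$;*
- *the weight is constant and positive on each of the two sets;*
- *there are subsets $U_\pm\subset G_\pm$ of size $a$ with $\Gamma(U_\pm)=\Gamma(G_\pm)$.*

*Take $i_0\notin G_+\cup G_-$ and $\eta>0$. Define*
$$y_i=\pm36aN\eta\ \text{ on }U_\pm,\qquad y_i=\mp6N\eta\ \text{ on }G_\pm\setminus U_\pm,\qquad y_{i_0}=\eta,$$
*and $y_i=0$ elsewhere. Then $\hat\mu\ge\eta/n$.*

To generate such samples, for $0<\beta\le1/(12n)$ put
$$\eta=\frac{(6\beta)^{-1/\theta}}{36aN}. \tag{8}$$
Let $Y_{a,\beta}$ take each of the values $\pm\eta,\ \pm6N\eta,\ \pm36aN\eta$ with probability $\beta$, and be zero otherwise. It is admissible and centered. Each sample described in Lemma 3 has probability at least $\beta^{6a+1}/2$.

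**Proof of Theorem 1.** Constants may depend on $\delta,\gamma,A$. Limits refer to $p\to\infty$, which forces $n,\Lambda\to\infty$ and $L/n\to0$. By (4) and Lemma 2, every admissible $Y$ satisfies
$$P(|\hat\mu-\mathbb EY|\ge5A\varepsilon)<3/p. \tag{9}$$
In Steps 1 and 2, $Y$ equals $b=\beta^{-1/\theta}$ with probability $\beta$ and zero otherwise, and $S=\{i:y_i=b\}$.

*Step 1: the validation sets cannot be small.* Let $D=(5A)^{\theta/(\theta-1)}$ and $\beta=DL/n$, so that $\mathbb EY=5A\varepsilon$. Suppose $v\beta\le1/40$. By Markov's inequality, with probability at least $1/2$ we have both $|S|\le n/40$ and $|\Gamma(S)|\le N/10$.

On this event put $g=|S|\min(t,b)/n$. By Lemma 1, passing from threshold $0$ to $t$ increases each term of (3) with $\nu\notin\Gamma(S)$ by at least $g$. It decreases each other term by at most $5g$. Thus $\hat R(t)-\hat R(0)\ge0.4g$, so $\hat\mu=0$. This contradicts (9). Hence
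$$v\ge n/(40DL). \tag{10}$$

*Step 2: the validation sets must be spread out.* Let $H=\bigcup_\nu V_\nu$ and $h=|H|$. Put
$$D_0=2\cdot10^4,\qquad m=\frac{D_0h}{v},\qquad x=\frac Lm,\qquad \beta=\frac{D_0}{v}e^{-x/8}.$$
We show that $x$ is bounded. Suppose it exceeds a large constant. Then $m\le L$, and (10) gives
$$n\beta/m\le40DD_0\,xe^{-x/8}\le1/28800. \tag{11}$$

Let $Q$ be the law under which indices enter $S$ independently, with probability $m/h$ inside $H$ and $m/n$ outside $H$. By (10), $m/h=D_0/v<1$ for large $p$. Under $Q$:

- $|S|$ has mean in $[m,2m]$;
- $|S\cap V_\nu|$ has mean $D_0$;
- $|S\setminus V_\nu|$ has mean at least $m/4\ge D_0/4$.

Call $\nu$ *regular* if $|S\cap V_\nu|\ge D_0/2$ and $|S\setminus V_\nu|\ge m/8$. By Chebyshev's inequality, a split is irregular with probability at most $20/D_0$. Let $\mathcal E$ be the event that $m/2\le|S|\le3m$ and at most $N/250$ splits are irregular. Then $Q(\mathcal E)\ge1-4/D_0-1/4\ge1/2$.

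On $\mathcal E$, Lemma 1 gives $0\le\hat\mu_t^\nu\le15mt/n$. At $t_1=b/30$, every regular split satisfies
$$\frac{mt_1}{8n}\le\hat\mu_{t_1}^\nu\le\frac{mb}{2n}\le\frac{D_0b}{2v}\le\bar y_\nu.$$
Therefore
$$\hat R(t_1)-\hat R(0)\le\frac{mt_1}{n}\Big(-\frac{249}{2000}+\frac{15}{250}\Big)\le-\frac{mt_1}{16n}.$$
Since $\hat R(t)-\hat R(0)\ge-15mt/n$ for all $t$, we get $\hat t\ge b/7200$ and $\hat\mu\ge mb/(14400n)$. By (10) and (11),
$$\hat\mu-\mathbb EY\ge\frac{mb}{28800\,n}\ge c\,\varepsilon\,\frac{e^{x/16}}x\ge5A\varepsilon .$$

The inclusion probabilities under $Q$ lie in $[\beta,\beta e^{x/8}]$ and sum to at most $2m$. Hence $\mathrm{KL}(Q\|P)\le2mx/8=L/4$. The data-processing inequality gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log\{1/P(\mathcal E)\}-\log2,$$
so $P(\mathcal E)\ge p^{-1/2}/4$. This contradicts (9).

Thus $x$ is bounded. Together with (10) and $h\le n$, this yields
$$h/v\ge cL,\qquad v\le Cn/L,\qquad h\ge cn. \tag{12}$$
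The first part of (5) follows.

*Step 3: a design with few splits contains many configurations of Lemma 3.* Suppose $N\le c_1N_*$. The average weight in $H$ is $Nv/h$. So at least $h/2$ indices have weight between $1$ and $W=\lfloor2Nv/h\rfloor$; call them *light*. By (12), we can fix $c_1\le1$ so small that
$$W\le\frac{\gamma\Lambda}{100\log\Lambda}.$$

Partition $[N]$ into at most $J=\lceil\Lambda^4\rceil$ blocks of size at most $\lceil N/J\rceil$. Label a light index $i$ by the sorted list, with multiplicities, of the blocks containing the elements of $\Gamma(\{i\})$. There are at most $(J+1)^W\le e^{\gamma\Lambda/20}$ labels. A set $\mathcal F$ of equally labelled indices has constant weight and satisfies $|\Gamma(\mathcal F)|\le W\lceil N/J\rceil$. Define $a$ as follows.

- If $N\le J$, put $a=1$. The blocks are singletons, so equally labelled indices belong to exactly the same validation sets.
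- If $N>J$, put $a=W\lceil N/J\rceil$. Since $N\le L\Lambda$, we have $a\le L/\Lambda^2$. Also $L>\Lambda^3$, so $\Lambda=\log n$.

In both cases, every $3a$-subset $G$ of such an $\mathcal F$ has an $a$-subset $U$ with $\Gamma(U)=\Gamma(G)$. In the second case, choose one index for each element of $\Gamma(G)$ and add further indices as needed. In both cases we also have $|\Gamma(\mathcal F)|\le\max(W,L/\Lambda^2)=o(L)$.

Let $\mathcal F_+$ be a largest label class. At most $v|\Gamma(\mathcal F_+)|=o(n)$ indices share a validation set with it. After deleting them, at least $h/4$ light indices remain. Let $\mathcal F_-$ be a largest label class among these. Then $\Gamma(\mathcal F_+)\cap\Gamma(\mathcal F_-)=\emptyset$ and
$$|\mathcal F_\pm|\ge\frac h4e^{-\gamma\Lambda/20}\ge ne^{-\gamma\Lambda/16}\ge L\ge3a. \tag{13}$$

*Step 4: these configurations occur too often.* Put $d=6a+1$ and take $Y=Y_{a,\beta}$ with $\beta=p^{-1/(2d)}/(12n)$. For large $p$ we have $v\le n/2$ and $d\le n/40$. Each choice of $3a$-subsets $G_\pm\subset\mathcal F_\pm$ and of a further index $i_0$ gives a different sample as in Lemma 3. By (13), there are at least $\{ne^{-\gamma\Lambda/16}/(3a)\}^d$ choices. Hence
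$$P(\hat\mu\ge\eta/n)\ge\tfrac12\,p^{-1/2}\big(36ae^{\gamma\Lambda/16}\big)^{-d}. \tag{14}$$
Since $a\le L$ and $N\le L^2$, equation (8) also gives
$$\frac{\eta}{n\varepsilon}\ge\frac{p^{1/(4d)}}{36L^4}. \tag{15}$$

If $N\le J$, then $d=7$. The right side of (14) is at least $cp^{-15/16}$, and that of (15) tends to infinity.

If $N>J$, then $d\le7L/\log^2n$. The right side of (14) is $p^{-1/2-o(1)}$. That of (15) is at least $\exp(\log^2n/28)/(36n^4)$, which tends to infinity.

Both cases contradict (9). Therefore $N>c_1N_*$. □

**Proof of Theorem 2.** For part 1, any two triples from different folds satisfy the conditions of Lemma 3 with $a=1$ and $N=K$. This gives at least
$$K(K-1)\binom v3^2(n-6)\ge cn^7K^{-4}$$
different samples. Take $Y_{1,\beta}$ with $\beta=C'(K^4/p)^{1/7}/n$. If $C'$ is large and $p\ge(12C')^7K^4$, then $\beta\le1/(12n)$ and these samples have total probability at least $3/p$. Now apply (8) and Lemmas 3 and 2.

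For part 2, suppose two observations equal $b>0$ and the rest vanish. Let $f$ be the fraction of validation sets containing exactly one of the two, and assume $f\ge v/(2n)$. For $t\le b$, Lemma 1 gives $0\le\hat\mu_t^\nu\le5t/n$. The product $\hat\mu^\nu_t\bar y_\nu$ vanishes unless $V_\nu$ separates the pair. In that case $\bar y_\nu=b/v$ and $t/n\le\hat\mu_t^\nu\le2.5t/n$. The squared criterion therefore satisfies
$$-\frac{5ftb}{nv}\le\hat R(t)-\hat R(0)\le\frac{25t^2}{n^2}-\frac{2ftb}{nv}.$$
At $t_1=b/50$, the right side is at most $-ft_1b/(nv)$. Thus $\hat t\ge b/250$ and $\hat\mu\ge b/(125n)$.

The average of $f$ over all pairs of indices is $2v(n-v)/\{n(n-1)\}\ge v/n$. Since $f\le1$, at least $(n-1)/4$ pairs have $f\ge v/(2n)$. Let $Y=\pm b$ with probability $\beta=6/\sqrt{np}$ each, and $Y=0$ otherwise, where $b=(2\beta)^{-1/\theta}$. For $p\ge576n$, the samples just described have total probability at least $(n-1)\beta^2/8\ge3/p$. Lemma 2 finishes the proof. □

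The upper bound rests on three further lemmas. In them, the assumptions of Theorem 3 hold and the design is built from (6). In particular,
$$v\le n/300,\qquad 60L\le K\le600L,\qquad Kv\ge n/2,$$
and every weight is at most $r$.

**Lemma 4.** *For every sample, every $t\ge t_{\min}$ and every $\nu$, there is $n_\nu\in[0.8n,n]$ such that*
$$\hat\mu_t^\nu=\hat\mu_t-\frac1{n_\nu}\sum_{i\in V_\nu}\rho_t(y_i-\hat\mu_t).$$

**Lemma 5.** *Let the $y_i$ be i.i.d. with $\mathbb Ey_i=0$ and $\mathbb E|y_i|^\theta\le1$. Put $\tau=(n/L)^{1/\theta}$, $O=\{i:|y_i|>\tau\}$ and $z_i=y_i1\{i\notin O\}$. Define*
$$\Phi_1=\Big|\sum_iz_i\Big|,\qquad \Phi_2=\frac1r\sum_\nu\Big|\sum_{i\in V_\nu}z_i\Big|,$$
$$\Phi_3=\frac1N\sum_\nu\sup_{t\ge0}\Big|\sum_i\Big(1\{i\in V_\nu\}-\frac vn\Big)\rho_t(z_i)\Big|.$$
*With probability at least $1-2p^{-4}$, we have $|O|\le6L$ and $\Phi_1+\Phi_2+\Phi_3\le640\,n\varepsilon$.*

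Say that $S\subset[n]$ *expands* if $|\Gamma(S)|\ge\frac45r|S|$.

**Lemma 6.** *With probability at least $1-2/\min(n,p)$ over the design, for every $m\le6L$ the fraction of $m$-subsets of $[n]$ that do not expand is at most $p^{-4}$.*

**Proof of Theorem 3.** Fix a design as in Lemma 6. By equivariance and a union bound over the entries, it suffices to prove
$$P(|\hat\mu|>C_0\varepsilon)\le2p^{-3}$$
in the setting of Lemma 5. All constants below are absolute. Note that $L\tau=n\varepsilon$.

Order the indices so that $|y_{i_1}|\ge|y_{i_2}|\ge\cdots$, breaking ties at random. Each $S_m=\{i_1,\dots,i_m\}$ is a uniform $m$-subset of $[n]$. With probability at least $1-(6L+2)p^{-4}\ge1-2p^{-3}$, the conclusion of Lemma 5 holds and every $S_m$ with $m\le6L$ expands. We work on this event.

*Step 1: decomposition of the criterion.* Fix any $t\ge t_{\min}$, and write $u=\hat\mu_t$ and $g_i=\rho_t(y_i)$. Define
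$$b_\nu=\frac1v\sum_{i\in V_\nu\cap O}y_i,\qquad s_\nu=b_\nu+\frac1{n_\nu}\sum_{i\in V_\nu\cap O}g_i.$$
Only the second quantity depends on $t$. Since $\rho_t$ is 1-Lipschitz, Lemma 4 gives $\bar y_\nu-\hat\mu_t^\nu=s_\nu-u+e_\nu$, where
$$|e_\nu|\le\frac1v\Big|\sum_{i\in V_\nu}z_i\Big|+\frac{1.25}n\Big(\Big|\sum_{i\in V_\nu}\rho_t(z_i)\Big|+v|u|\Big).$$

If $t\ge\tau$, then $|\sum_i\rho_t(z_i)|=\Phi_1$. If $t<\tau$, the equation defining $u$ gives $|\sum_ig_i|\le n|u|$, so $|\sum_i\rho_t(z_i)|\le n|u|+6L\tau$. In either case this sum is at most $n|u|+Cn\varepsilon$ in absolute value. Therefore
$$\frac1N\sum_\nu|e_\nu|\le\frac{2\Phi_2}n+\frac{1.25}n\big(\Phi_3+2v|u|+Cv\varepsilon\big)\le C\varepsilon+0.01|u|.$$

At most $6Lr\le N/10$ validation sets meet $O$, and $s_\nu=0$ for all the others. It follows that
$$\frac1N\sum_\nu|s_\nu|+\frac{|u|}2-C\varepsilon\ \le\ \hat R(t)\ \le\ \frac1N\sum_\nu|s_\nu|+2|u|+C\varepsilon. \tag{16}$$

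*Step 2: no threshold profits from the outliers.* We claim that
$$\sum_\nu|s_\nu|\ge\sum_\nu|b_\nu|. \tag{17}$$
Suppose $V_\nu$ meets $O$. Let $i^*$ be the first element of $V_\nu\cap O$ in our ordering, and let $G$ be the sum of $|g_i|$ over the other elements of $V_\nu\cap O$.

If $G<|g_{i^*}|$, none of these other observations is clipped. So $b_\nu$ and $\sum_{V_\nu\cap O}g_i$ both have the sign of $y_{i^*}$, and $|s_\nu|-|b_\nu|\ge(|g_{i^*}|-G)/n$. If $G\ge|g_{i^*}|$, then $|s_\nu|-|b_\nu|\ge-2.5G/n$. In both cases,
$$n(|s_\nu|-|b_\nu|)\ge|g_{i^*}|-4G.$$

The index $i_m\in O$ comes first in exactly $d_m=|\Gamma(S_m)|-|\Gamma(S_{m-1})|$ validation sets, and it belongs to at most $r-d_m$ others. Summing over $\nu$ gives
$$n\sum_\nu(|s_\nu|-|b_\nu|)\ge\sum_{m=1}^{|O|}|g_{i_m}|\,(5d_m-4r).$$
The sequence $|g_{i_m}|$ is nonincreasing. The partial sums of $5d_m-4r$ equal $5|\Gamma(S_m)|-4rm$, which is nonnegative by expansion. Summation by parts proves (17).

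*Step 3: comparison with one good threshold.* Let $t_0=4\tau$. Since $|O|\le n/50$, the central observations lie in $[-\tau,\tau]$, so $t_0\ge t_{\min}$. At this threshold,
$$F_{[n]}(3\tau)\le-2\tau(n-|O|)+4\tau|O|<0,$$
and similarly $F_{[n]}(-3\tau)>0$. On $[-3\tau,3\tau]$ the slope of $F_{[n]}$ is at most $-n/2$. Also $|F_{[n]}(0)|\le\Phi_1+24L\tau$. Thus $|\hat\mu_{t_0}|\le C\varepsilon$.

At $t_0$ we have $|s_\nu-b_\nu|\le30\varepsilon$, so (16) gives
$$\hat R(t_0)\le\frac1N\sum_\nu|b_\nu|+C\varepsilon.$$
On the other hand, (16) and (17) give
$$\hat R(\hat t)\ge\frac1N\sum_\nu|b_\nu|+\frac{|\hat\mu|}2-C\varepsilon.$$
Since $\hat R(\hat t)\le\hat R(t_0)$, we conclude that $|\hat\mu|\le C_0\varepsilon$. This proves (7). Under (C1), the moment factor in (7) is at most $2$. □

**Proof of Theorem 4.** We use the deterministic bound of [6, Theorem 6], also stated as [1, Lemma 3]. For $\mathbf\Omega$ as in part 1, if $\lambda_n\ge M\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty$, then
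$$\|\hat{\mathbf\Omega}-\mathbf\Omega\|_2\le2(1+2^{1-q}+3^{1-q})\,s_0\,(4M\lambda_n)^{1-q}.$$
Part 1 now follows from Theorem 3.

For part 2, put $\mathbf E=\hat{\mathbf\Sigma}-\mathbf\Sigma$ and $\mathbf D=\hat{\mathbf\Omega}_1-\mathbf\Omega$. Then
$$\mathbf E=\big\{(\hat{\mathbf\Sigma}\hat{\mathbf\Omega}_1-\mathbf I)-\mathbf\Sigma\mathbf D-\mathbf E\mathbf D\big\}\mathbf\Sigma .$$
Under (C2), $\|\mathbf\Sigma\|_\infty\le1$ and $\|\mathbf\Sigma\|_{L_1}\le2$. Using $\|\mathbf A\mathbf B\|_\infty\le\|\mathbf A\|_\infty\|\mathbf B\|_{L_1}$, on the assumed event we obtain
$$\|\mathbf E\|_\infty\le4A\varepsilon+2A\varepsilon\|\mathbf E\|_\infty.$$
For large $p$ this gives (4) with $8A$ in place of $A$. □

## 5 Numerical examples

Both examples are exact calculations rather than simulations.

### 5.1 The quantile rule alone

The rule of [1] takes $t$ to be half the distance between two sample quantiles. It supplies the lower limit (2), but it cannot replace the selection step.

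Let $X=\pm1$ with probability $1/8$ each, and $X=0$ otherwise. Put $y_i=X_i^2$. Whatever quantiles are used, the rule gives $t\le1/2$. If the fraction $f$ of ones is below $1/2$, then
$$\hat\mu_t=\frac{ft}{1-f}\le\frac f{2(1-f)}.$$
The right side tends to $1/6$, whereas the variance is $1/4$. So this rule is inconsistent for bounded data, even if the quantile level varies with $n$ and $p$.

### 5.2 Ten folds and seven outliers

Let $n=1000$ and $K=10$. Put $(360,-60,-60)$ in the first fold, $(-360,60,60)$ in the second and a single $1$ in the third. All other observations are zero.

| $t$ | $10\{\hat R(t)-\hat R(0)\}$ | $\hat\mu_t$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $1$ | $7/894-2/897\approx0.006$ | $1/994$ |
| $50$ | $7/894-100/897\approx-0.104$ | $1/994$ |
| $\infty$ | $487/900\approx0.541$ | $1/1000$ |

The criterion rejects the sample mean, but it prefers a threshold that leaves the seventh outlier unclipped. By Lemma 3, multiplying the seven values by $\eta>0$ gives $\hat\mu\ge\eta/1000$, although 993 observations remain zero.

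## 6 Discussion

For entrywise thresholds and absolute loss, the failure of cross-validation is a property of the splits. The held-out sample covariance is a sufficient target with a suitable design of order $N_*$ splits, and no design of smaller order works. Theorem 3 is meant to establish this sharpness, and we have not optimized its constants. The rate itself is available more cheaply from a median of means [5, 19].

All samples used in the lower bounds have $t_{\min}=0$, so removing the lower limit (2) would not help. The proofs do use the freedom to select large thresholds. They do not cover candidates capped at the theoretically optimal order, or criteria that take a median over splits as in [12]. They also leave open the case of one common threshold selected with a matrix norm that does not separate over the entries.

## A Appendix

**Proof of Lemma 1.** The central observations vanish, so $t_{\min}=0$, and the case $t=0$ is immediate. For $t>0$,
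$$F_T(t)\le-(|T|-|S|)t+|S|t<0,$$
and similarly $F_T(-t)>0$. On $[-t,t]$, the slope of $F_T$ lies between $-|T|$ and $-(|T|-|S|)$. Hence the root is $F_T(0)/n'$ for some $n'$ in the stated range. □

**Proof of Lemma 2.** Let $\xi$ be an independent random sign. If $Y\ne0$, put
$$(X_1,X_2)=\frac\xi2\,|Y|^{1/2}\,(1,\operatorname{sign}Y).$$
If $Y=0$, let $(X_1,X_2)$ be $(\xi/2,0)$ or $(0,\xi/2)$ with equal probability. The pair is centered, $X_1X_2=Y/4$, and $\mathbb E|X_j|^{2\theta}\le1$. Its covariance eigenvalues are
$$\tfrac14\big\{\mathbb E|Y|\pm\mathbb EY+\tfrac12P(Y=0)\big\}\in[1/16,1].$$
Form $\mathbf X$ from $\lfloor p/2\rfloor$ independent pairs, adding an independent random sign if $p$ is odd. Then (C2) holds. The within-pair off-diagonal estimates are independent copies of $\hat\mu/4$. The probability that all of them have error below $x/4$ is at most $(1-3/p)^{\lfloor p/2\rfloor}\le e^{-1}$. □

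**Proof of Lemma 3.** By equivariance, take $\eta=1$. Put $B=6N$ and $n_1=n-v$. The values on $G_+\cup G_-$ cancel in pairs, so
$$\sum_i\rho_t(y_i)=\min(t,1)\quad\text{for every }t.$$
By Lemma 1, it suffices to show that $\hat t>1$. For training samples, the denominators in Lemma 1 lie in $[\frac78n_1,n_1]$.

For $t\le1$ we have $|\hat\mu_t^\nu|\le8a/n_1$. Therefore
$$n_1N\{\hat R(t)-\hat R(0)\}\ge-8aN. \tag{18}$$

Now take $t=B$. For $\nu\in\Gamma(G_\pm)$, let
$$\alpha_\nu=|V_\nu\cap U_\pm|\in[1,a],\qquad \alpha'_\nu=|V_\nu\cap(G_\pm\setminus U_\pm)|\le2a.$$
The set $V_\nu$ misses $G_\mp$, so
$$\sum_{i\notin V_\nu}\rho_B(y_i)=\pm(\alpha'_\nu-\alpha_\nu)B+1\{i_0\notin V_\nu\}.$$
This has absolute value at most $2aB$. Hence
$$|\hat\mu_B^\nu|\le\frac{3aB}{n_1}\le\frac{6aB-2aB-1}{v}\le\pm\bar y_\nu.$$
Passing from $t=0$ to $t=B$ therefore changes the $\nu$th term of (3) by
$$\mp\hat\mu_B^\nu\le\frac1{n_1}\Big(-\alpha'_\nu B+\frac87\alpha_\nu B+\frac87\Big).$$
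Every other term changes by at most $8/(7n_1)$.

Let $w_\pm\ge1$ be the weights on $G_\pm$. Over $\nu\in\Gamma(G_\pm)$, the $\alpha_\nu$ sum to $aw_\pm$ and the $\alpha'_\nu$ sum to $2aw_\pm$. Thus
$$n_1N\{\hat R(B)-\hat R(0)\}\le-\frac67aB(w_++w_-)+\frac87N\le-\frac{64}7aN.$$
Comparison with (18) gives $\hat t>1$. □

**Proof of Lemma 4.** The case $t=0$ is immediate. For $t>0$, let
$$I=[\,y_{(k+1)}-t/2,\ y_{(n-k)}+t/2\,].$$
Let $T$ be $[n]$ or $[n]\setminus V_\nu$. It contains at least $0.8n$ central observations and at most $0.1n$ others. At the right endpoint of $I$ we have $F_T\le-0.4nt+0.1nt<0$. Similarly, $F_T>0$ at the left endpoint. So $\hat\mu_t$ and $\hat\mu_t^\nu$ both lie in $I$.

By (2), every point of $I$ is within $t$ of all central observations. The slope of $F_T$ on $I$ therefore lies in $[-n,-0.8n]$. The claim follows because
$$F_{[n]\setminus V_\nu}(\hat\mu_t)=-\sum_{i\in V_\nu}\rho_t(y_i-\hat\mu_t).\qquad\square$$

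**Proof of Lemma 5.** The variable $|O|$ is binomial with mean at most $L$. Hence $P(|O|>6L)\le e^{(e-1)L-6L}\le p^{-4}$.

The moment assumption gives
$$|\mathbb Ez_i|\le\tau^{1-\theta}=\varepsilon,\qquad \mathbb Ez_i^2\le\tau^{2-\theta}=L\tau^2/n.$$
In particular, $v\,\mathbb Ez_i^2\le\tau^2$. It follows that
$$\mathbb E\Phi_1\le n\varepsilon+\tau\sqrt L\le2n\varepsilon,\qquad \mathbb E\Phi_2\le K(v\varepsilon+\tau)\le601n\varepsilon.$$

For $\Phi_3$, fix $\nu$ and put $c_i=1\{i\in V_\nu\}-v/n$. Then $\sum c_i=0$ and $\sum c_i^2\le v$. The process $\sum_i c_i\rho_t(z_i)$ is centered, so symmetrization with independent signs $\xi_i$ gives
$$\mathbb E\sup_t\Big|\sum_ic_i\rho_t(z_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\xi_ic_i\rho_t(z_i)\Big|.$$
Condition on the $z_i$ and arrange them by increasing magnitude. For $z_i\neq0$ we have $\rho_t(z_i)=z_i\min(1,t/|z_i|)$, and these multipliers are nonincreasing and lie in $[0,1]$. By summation by parts, the last supremum is at most the largest absolute partial sum of the $\xi_ic_iz_i$. Doob's inequality now gives
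$$\mathbb E\Phi_3\le4(v\,\mathbb Ez_1^2)^{1/2}\le4\tau\le4n\varepsilon.$$

The function $\Phi=\Phi_1+\Phi_2+\Phi_3$ is 3-Lipschitz in each $z_i$, because every weight is at most $r$. Its Doob martingale increments are thus bounded by $6\tau$ and have conditional variances at most $9\,\mathbb Ez_i^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp\{(\Phi-\mathbb E\Phi)/(6\tau)\}\le e^{L/4}.$$
Hence $P(\Phi>\mathbb E\Phi+30L\tau)\le p^{-4}$. Since $L\tau=n\varepsilon$, the lemma follows. □

**Proof of Lemma 6.** Fix $S$ with $1\le|S|=m\le6L$. In each permutation, reveal the positions of its elements one at a time. Call a step *wasted* if the element falls in an already occupied fold or in one of the fewer than $v$ unused positions. Given the past, the $j$th step within a permutation is wasted with probability at most
$$\frac{jv-(j-1)}{n-(j-1)}\le\frac{mv}n.$$
If $S$ does not expand, more than $mr/5$ of the $mr$ steps are wasted. Put $\kappa_m=5emv/n$, and note that $\kappa_m\le e/10<e^{-1}$. A union bound over sets of $\lceil mr/5\rceil$ steps gives
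$$P(S\text{ does not expand})\le\kappa_m^{mr/5}. \tag{19}$$

If $\kappa_m>\Lambda^{-1/2}$, then $m\ge22L/\sqrt\Lambda$. Since $\sqrt\Lambda\ge\log\Lambda$, the bound (19) is at most $e^{-mr/5}\le p^{-6}$.

If $\kappa_m\le\Lambda^{-1/2}$, then (19) is at most $e^{-6m\Lambda}$. When $p\le n$, this is again at most $p^{-6}$. When $p>n$, all subsets of all these sizes expand simultaneously, except with probability at most $\sum_{m\ge1}n^mn^{-6m}\le1/n$.

For each size not covered by this last union bound, the expected fraction of non-expanding subsets is at most $p^{-6}$. By Markov's inequality, the fraction exceeds $p^{-4}$ with probability at most $p^{-2}$. There are at most $6L\le p$ sizes, so the total failure probability is at most $1/n+1/p$. □
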